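# Weighted witness sets for partial ranking of products

Claude

*Autonomous unpublished manuscript*

**Abstract.** A witness set is a small set of products that every user sorts, so that the user can be matched with a member of a committee. It is known that $2(\theta-1)$ products tell $\theta$ rankings apart. We ask whether a witness set can also tell *how far apart* they are, and which one is closest to an arbitrary user.

For Kendall's distance, $O(\theta/\varepsilon^2)$ weighted products achieve both within a factor $1+\varepsilon$, whatever the size of the catalogue, and this is optimal for the second task. The proof extends linear-size spectral sparsification from sums to multilinear polynomials. For Spearman's distance the answer is negative: whatever the weights, a witness set of sublinear size can lose a factor $\Omega(\theta^{1/3})$.

## 1 Introduction & related work

Sorting a few products is easy for a user, while sorting a catalogue of $n$ products is not. The recommender of Hémon, Largillier and Peyronnet [1] therefore asks each user to sort a *witness set* $W$. It finds the committee member who sorts $W$ most similarly and recommends that member's favorite products. Lemma 1 of [1] shows that any $\theta$ distinct rankings remain distinct on some $W$ of size at most $2(\theta-1)$.

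This serves a user who agrees exactly with a member. For any other user, one would like the member who looks closest on $W$ to be nearly the closest on the whole catalogue. Can a witness set of size independent of $n$ guarantee this? We allow a witness to stand for several products by giving it a weight, in the sense of Kumar and Vassilvitskii [2]. The answer depends on the distance.

| Distance used on $W$ | Number of witnesses | Factor lost |
|---|---|---|
| Kendall, weighted | $\Theta(\theta/\varepsilon^2)$ | $1+\varepsilon$ |
| Kendall, unweighted | $o(n)$ | $\Omega(\theta)$ |
| Spearman, any weights | $o(n)$ | $\Omega(\theta^{1/3})$ |

The last row concerns the score of [1]: maximizing the scalar product of two sub-permutations, read as vectors of ranks, amounts to minimizing Spearman's distance.

The closest earlier work selects coordinates of vectors. Batson, Spielman and Srivastava [3] approximate a sum of rank-one positive semidefinite $d\times d$ matrices by $O(d/\varepsilon^2)$ reweighted terms, and [4] allows any rank. Newman and Rabinovich [5] deduce dimension reduction in $\ell_1$. Herold *et al.* [6] find a $(1+\varepsilon)$-nearest neighbor among $\theta$ points of $\ell_1$ or $\ell_2$, with constant probability, from $O(\theta\log\theta/\varepsilon^3)$ coordinates of the query. White and Zhang [7] study coordinate selection in $\ell_\infty$. Our sampling rule builds on the randomized barrier method of Lee and Sun [8] and its online form by Cohen, Musco and Pachocki [9]. Using such sampling against an unknown vector is an idea of Chen and Price [10].

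The coordinates of Kendall's distance are *pairs* of products. If every pair could receive its own coefficient, the methods above would give $O(\theta/\varepsilon^2)$ pairs. A witness set has no such freedom. Keeping $s$ products keeps all $\binom s2$ pairs, and the pair $\{a,b\}$ must weigh $w_aw_b$. Our main technical result is that the bound of [3] survives this constraint, even for $k$-tuples. The constraint is a real one, as the failure of Spearman's distance shows.

Section 2 gives the definitions. Section 3 bounds the number of witnesses, and section 4 builds the recommender. Section 5 contains the negative results.

## 2 Framework and principle of the method

### 2.1 Framework: rankings and weighted products

Let $\mathcal P$ be a set of $n$ products. A *ranking* is a bijection $\sigma:\mathcal P\to[n]$, and $\sigma|_e$ is the order it induces on $e\subseteq\mathcal P$. A *committee* $C$ is a set of $\theta\ge2$ rankings. As in Proposition 2 of [1], these are known when the witnesses are chosen. A *user* is an arbitrary ranking $u$.

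**Definition 1.** *A weighted witness set is a vector $w\in\mathbb R_{\ge0}^{\mathcal P}$. Its support is denoted by $W$, and its size is $|W|$. For $e\subseteq\mathcal P$ we write $w_e=\prod_{a\in e}w_a$ and $w(e)=\sum_{a\in e}w_a$.*

**Definition 2.** *Let $\sigma_w(a)$ be the total weight of the products that precede $a$ in $\sigma$. The weighted Kendall, footrule and Spearman distances are*

$$K_w(\sigma,\tau)=\sum_{|e|=2,\ \sigma|_e\ne\tau|_e}w_e,$$

$$F_w(\sigma,\tau)=\sum_aw_a|\sigma_w(a)-\tau_w(a)|,\qquad S_w(\sigma,\tau)=\sum_aw_a(\sigma_w(a)-\tau_w(a))^2 .$$

We omit $w$ when all weights are $1$. The three quantities depend only on $w$ and on the orders induced on $W$. For integer weights, they are the ordinary distances after each product $a$ is replaced by $w_a$ consecutive copies. In particular, weights in $\{0,1\}$ give the ordinary distances between sub-permutations.

Our positive result covers, for every $2\le k\le n$, the distance

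$$D^k_w(\sigma,\tau)=\sum_{|e|=k,\ \sigma|_e\ne\tau|_e}w_e .$$

Thus $D^2=K$, and $D^k$ counts the witness sets of size $k$ that distinguish two rankings. It satisfies the triangle inequality term by term.

Norms are Euclidean for vectors and operator norms for matrices. We write $A\preceq B$ when $B-A$ is positive semidefinite.

### 2.2 Principle of the method

Uniform sampling cannot work, since two members may differ by a single adjacent swap. We draw the witnesses one at a time, with probabilities that depend on the earlier draws.

No monomial $w_e$ contains a variable twice, so the effect of one draw is linear. However, its coefficients depend on the earlier weights and could become very large. Their sum turns out to be a polynomial of the same kind, with degree smaller by one. We therefore control all the degrees $1,\dots,k$ with a single potential, each degree keeping the increments of the next one small.

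## 3 Distances under partial information

### 3.1 Cardinality of a weighted witness set

We need a one-step estimate of the kind used in [8, 9].

**Lemma 1.** *Let $G$ be positive definite and $0<\eta\le1/4$. Let $Y$ be a random symmetric matrix with $0\preceq Y\preceq\eta G$, and let $B=\mathbb EY$. For either sign, $G'=G+2\eta B\pm(Y-B)$ is positive definite and $\mathbb E\operatorname{tr}G'^{-1}\le\operatorname{tr}G^{-1}$.*

*Proof.* See the appendix.

**Proposition 1 (sparsification with product weights).** *Let $1\le k\le n$ and $0<\delta\le1$. For each $k$-subset $e$ of $\mathcal P$ let $V_e$ be a real matrix with $d$ columns, and suppose that $\sum_eV_e^\top V_e=I$. There is a random weighted witness set $w$, of size at most $T=\lceil1024k^3d/\delta^2\rceil$, such that:*

1. *every outcome satisfies $\big\|\sum_ew_eV_e^\top V_e-I\big\|\le\delta$;*
2. *for every fixed family of vectors $(r_e)$,*
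$$\mathbb E\Big\|\sum_e(w_e-1)V_e^\top r_e\Big\|^2\le\delta^2\sum_e\|r_e\|^2 .$$

*Proof.* There are four steps.

**The draws.** At time $t=1,\dots,T$ we choose a positive probability vector $p_t$ on $\mathcal P$, determined by the past, and draw $a_t$ from it. Put $\xi_t(a)=\mathbf 1[a=a_t]/p_t(a)$. Its conditional mean is $1$ for every $a$.

For $0\le j\le k$ let $T_j=T-k+j$, so that $T_j\ge T/2$. For a set $f$ of $j$ products, let $y_t(f)$ be the average, over all injections $\iota:f\to[T_j]$, of

$$\prod_{a\in f,\ \iota(a)\le t}\xi_{\iota(a)}(a).$$

Then $y_0(f)=y_t(\emptyset)=1$. For $j\ge1$ we have

$$y_t(f)-y_{t-1}(f)=\frac{\mathbf 1[t\le T_j]}{T_j}\sum_{a\in f}(\xi_t(a)-1)\,y_{t-1}(f\setminus a).\tag{1}$$

Indeed, only injections that take the value $t$ contribute. For $t\le T_j$, a fraction $1/T_j$ of all injections have $\iota(a)=t$. These send $f\setminus a$ uniformly into the $T_{j-1}$ other slots, which include $1,\dots,t-1$.

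By (1), each $y_t(f)$ is a nonnegative martingale of mean $1$. Define

$$w=\big(T(T-1)\cdots(T-k+1)\big)^{-1/k}\sum_{t=1}^T\xi_t .$$

Then $|W|\le T$. Expand $w_e$, for $|e|=k$, as a sum over maps $e\to[T]$. Each $\xi_t$ has only one nonzero coordinate, so only the injective maps contribute. Hence

$$w_e=y_T(e).\tag{2}$$

**The degrees.** Let $A_e=V_e^\top V_e$ and

$$M^j_t=\binom kj^{-1}\sum_e\ \sum_{f\subseteq e,\ |f|=j}y_t(f)A_e .$$

We have $M^j_0=M^0_t=I$ and $M_T^k=\sum_ew_eA_e$. For $j\ge1$, (1) gives $M^j_t-M^j_{t-1}=\sum_a(\xi_t(a)-1)B^j_{t,a}$, where

$$B^j_{t,a}=\frac{\mathbf 1[t\le T_j]}{T_j}\binom kj^{-1}\sum_e\ \sum_{a\in f\subseteq e,\ |f|=j}y_{t-1}(f\setminus a)A_e .$$

These matrices are positive semidefinite and are known before draw $t$. Each $(j-1)$-subset of $e$ can be written as $f\setminus a$ in $k-j+1$ ways, and $(k-j+1)\binom k{j-1}=j\binom kj$. Therefore

$$\sum_aB^j_{t,a}=\mathbf 1[t\le T_j]\,\frac j{T_j}\,M^{j-1}_{t-1}.\tag{3}$$

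Let $X_t$ and $B_{t,a}$ be the block diagonal matrices of order $kd$ whose blocks are $M^j_t-I$ and $B^j_{t,a}$ respectively, for $j=1,\dots,k$. Put $B_t=\sum_aB_{t,a}$. From (3),

$$\|X_{t-1}\|\le1\quad\Longrightarrow\quad B_t\preceq\frac{4k}TI.\tag{4}$$

**The probabilities.** Let $\eta=\delta/(16k)$, and define

$$G_t^\pm=\frac\delta2I+2\eta\sum_{s\le t}B_s\pm X_t,\qquad\Phi_t=\operatorname{tr}(G_t^+)^{-1}+\operatorname{tr}(G_t^-)^{-1}.$$

Thus $\Phi_0=4kd/\delta$. Call time $t$ *active* if the potential has not exceeded $2\Phi_0$ before time $t$. At inactive times we take $p_t$ uniform. At active times we choose $p_t$ so as to maintain

$$G_t^\pm\succ0,\qquad\tfrac12(G^+_t+G^-_t)\preceq\delta I,\qquad\|X_t\|\le\delta.\tag{5}$$

This holds for $t=0$. Suppose that $t$ is active and that (5) holds at all earlier times. Put

$$q_a=\eta^{-1}\operatorname{tr}\Big(\big((G^+_{t-1})^{-1}+(G^-_{t-1})^{-1}\big)B_{t,a}\Big).$$

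By (4),

$$\sum_aq_a\le\frac{2\Phi_0}\eta\cdot\frac{4k}T=\frac{512k^3d}{\delta^2T}\le\frac12 .$$

Take $p_t(a)=q_a+(1-\sum_bq_b)/n$. The trace of a positive semidefinite matrix bounds its norm, so for both signs

$$B_{t,a}/p_t(a)\preceq\eta\,G^\pm_{t-1}.\tag{6}$$

The matrix $Y=B_{t,a_t}/p_t(a_t)$ has conditional mean $B_t$, and $G^\pm_t=G^\pm_{t-1}+2\eta B_t\pm(Y-B_t)$. Lemma 1 shows that $G_t^\pm\succ0$ and that the conditional mean of $\Phi_t$ is at most $\Phi_{t-1}$. By (4),

$$\tfrac12(G_t^++G_t^-)\preceq(\delta/2+8k\eta)I=\delta I.$$

Finally, $\pm X_t=\frac12(G^+_t+G^-_t)-G_t^\mp\preceq\delta I$. This proves (5).

The potential, stopped when it first exceeds $2\Phi_0$, is a nonnegative supermartingale. By Markov's inequality, all $T$ times are active with probability at least $1/2$. We repeat the whole process until this happens. Item 1 then follows from (2) and (5).

**The unknown vectors.** Consider a single run, without conditioning, and let $R_t=\sum_e(y_t(e)-1)V_e^\top r_e$. Put $c_{a,e}=y_{t-1}(e\setminus a)/T$. Then

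$$R_t-R_{t-1}=\sum_a(\xi_t(a)-1)g_a,\qquad g_a=\sum_{e\ni a}c_{a,e}V_e^\top r_e,\qquad B^k_{t,a}=\sum_{e\ni a}c_{a,e}A_e .$$

The Cauchy–Schwarz inequality gives $\|g_a\|^2\le\|B^k_{t,a}\|\sum_{e\ni a}c_{a,e}\|r_e\|^2$. At an active time, averaging (6) over the two signs and using (5) gives $\|B_{t,a}\|\le\eta\delta\,p_t(a)$. The conditional second moment of the increment is then at most

$$\sum_a\frac{\|g_a\|^2}{p_t(a)}\le\frac{\eta\delta}T\sum_e\sum_{a\in e}y_{t-1}(e\setminus a)\|r_e\|^2 .$$

The right side has mean $(k\eta\delta/T)\sum_e\|r_e\|^2$.

Whether a time is active is determined by the past, so the increments at active times are orthogonal martingale differences. Their sum has second moment at most $k\eta\delta\sum_e\|r_e\|^2=(\delta^2/16)\sum_e\|r_e\|^2$. This sum equals $R_T$ when all times are active, and conditioning on that event at most doubles the bound. Item 2 follows from (2). ∎

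For $k=1$, item 1 is the theorem of [3, 4] up to the constant, and item 2 is a guarantee of the type proved in [10]. The new cases are $k\ge2$.

### 3.2 A lower bound on the cardinality

The next bound allows any use of the user's answer, with or without weights. It is a reduction to the classical problem of testing a biased coin.

**Proposition 2.** *Let $\theta$ be even and $0<\varepsilon\le1/8$. There is a committee $C$ of $\theta$ rankings with the following property. Suppose that a randomized scheme picks a set $W$ of at most $s$ products, then reads $u|_W$ and returns $\hat\sigma\in C$. If*
$$\mathbb EK(u,\hat\sigma)\le(1+\varepsilon)\min_{\sigma\in C}K(u,\sigma)\quad\text{for every }u,$$
*then $s>\theta/(128\varepsilon^2)$.*

*Proof.* Let $\gamma=4\varepsilon$ and $\ell=\lceil32/\gamma^2\rceil$. Cut a reference ranking into $\theta\ell$ adjacent pairs, called cells. Swapping the two products in some of the cells encodes a binary word, and $K$ becomes the Hamming distance. The order on $W$ reveals only the bits of the cells contained in $W$.

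Divide the cells into $\theta/2$ zones, each made of two halves of $\ell$ cells. The members of $C$ are the indicator words of the $\theta$ halves. To draw a user, pick a half uniformly and call its member *planted*. The bits of $u$ are independent. They have mean $(1+\gamma)/2$ in that half, mean $(1-\gamma)/2$ in the other half of its zone, and are $0$ elsewhere.

Suppose that $s\le\theta/(128\varepsilon^2)$, and reveal the zone once $W$ is chosen. The number $q$ of bits observed in this zone has mean at most $s/\theta$. Each contributes $\gamma\ln\frac{1+\gamma}{1-\gamma}\le4\gamma^2$ to the relative entropy between the two remaining hypotheses. By Pinsker's and Jensen's inequalities, their total variation distance is on average at most $\gamma\sqrt{2s/\theta}\le1/2$. So $\hat\sigma$ differs from the planted member with probability at least $1/4$.

The distance $Z$ from $u$ to the planted member is binomial with parameters $2\ell$ and $(1-\gamma)/2$. The other member of the zone is at distance $2\ell-Z$. Every remaining member is at distance $|u|+\ell\ge2\ell-Z$, where $|u|$ counts the ones in $u$. The variable $2\ell-2Z$ has mean $2\gamma\ell$ and standard deviation at most $\sqrt{2\ell}$. Hence

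$$\mathbb EK(u,\hat\sigma)\ge\mathbb EZ+\frac{\gamma\ell}2-\sqrt{2\ell}\ge\mathbb EZ+\varepsilon\ell>(1+\varepsilon)\mathbb EZ .$$

This contradicts the guarantee, since the minimum distance is at most $Z$. ∎

## 4 Recommender

Fix $2\le k\le n$ and $0<\varepsilon\le1$. Associate with a ranking $\sigma$ a vector $\varphi(\sigma)$, with one coordinate for each $k$-set $e$ and each order on $e$. This coordinate is $1/\sqrt2$ if the order is $\sigma|_e$, and $0$ otherwise. Writing $\varphi_e$ for the coordinates that belong to $e$, we have

$$D^k_w(\sigma,\tau)=\sum_ew_e\|\varphi_e(\sigma)-\varphi_e(\tau)\|^2.\tag{7}$$

**Initialization**

- Compute a matrix $V$ whose columns form an orthonormal basis of the span of the vectors $\varphi(\sigma)-\varphi(\tau)$, for $\sigma,\tau\in C$. It has $d\le\theta-1$ columns.
- Let $V_e$ consist of the rows of $V$ that belong to $e$.
- Draw $w$ as in proposition 1, with $\delta=\varepsilon/7$.

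**Algorithm**

*Input:* the order $u|_W$ given by a user.

*Output:* a list of recommended products.

*Behavior:*

1. Find a member $\hat\sigma\in C$ that minimizes $D^k_w(u,\cdot)$, breaking ties in any way.
2. Return the favorite products of $\hat\sigma$.

**Theorem 1.** *The initialization selects $O(k^3\theta/\varepsilon^2)$ products, and the following holds.*

*(a) For every outcome and all $\sigma,\tau\in C$,*
$$(1-\varepsilon)D^k(\sigma,\tau)\le D^k_w(\sigma,\tau)\le(1+\varepsilon)D^k(\sigma,\tau).$$

*(b) For every ranking $u$,*
$$\mathbb E\,D^k(u,\hat\sigma)\le(1+\varepsilon)\min_{\sigma\in C}D^k(u,\sigma).$$

*For Kendall's distance ($k=2$) and $\varepsilon\le1/8$, the number of products in (b) is optimal up to an absolute constant.*

*Proof.* Let $M=\sum_ew_eV_e^\top V_e$, so that $\|M-I\|\le\delta$. If $\varphi(\sigma)-\varphi(\tau)=Vx$, then (7) gives $D^k(\sigma,\tau)=\|x\|^2$ and $D_w^k(\sigma,\tau)=x^\top Mx$. This proves (a).

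For (b), fix a member $\sigma^*$ closest to $u$, and put

$$r=\varphi(u)-\varphi(\sigma^*),\qquad R=\sum_e(w_e-1)V_e^\top r_e .$$

The optimal distance is $\|r\|^2$, and $\mathbb E\|R\|^2\le\delta^2\|r\|^2$ by proposition 1. Write $\varphi(\hat\sigma)-\varphi(\sigma^*)=Vx$. The excess over the optimum is

$$E=D^k(u,\hat\sigma)-D^k(u,\sigma^*)=\|x\|^2-2\langle x,V^\top r\rangle .$$

The choice of $\hat\sigma$ gives

$$0\ge D_w^k(u,\hat\sigma)-D_w^k(u,\sigma^*)=x^\top Mx-2\langle x,V^\top r+R\rangle .$$

Subtracting, we obtain

$$E\le\delta\|x\|^2+2\langle x,R\rangle\le2\delta\|x\|^2+\|R\|^2/\delta .$$

By the triangle inequality, $\|x\|^2=D^k(\hat\sigma,\sigma^*)\le2\|r\|^2+E$. Hence $(1-2\delta)\,\mathbb E[E]\le5\delta\|r\|^2$. Since $5\delta/(1-2\delta)\le\varepsilon$, (b) follows. Optimality is proposition 2. ∎

For fixed $k$, the initialization takes an expected number of arithmetic operations polynomial in $n$, $\theta$ and $1/\varepsilon$. For $k=2$, counting weighted inversions by merge sort serves a user in time $O(\theta|W|\log|W|)$.

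**Corollary 1.** *Take $k=2$ and use the same $w$ for a whole population. Every user whose ranking is in $C$ is matched exactly. The expected total distance from the users to their matches is within a factor $1+\varepsilon$ of the optimum for $K$, and within a factor $2(1+\varepsilon)$ for $F$.*

*Proof.* The first claim follows from (a), which we proved with $\delta<1$ in place of $\varepsilon$. For the others, sum (b) over the users and apply the Diaconis–Graham inequality $K\le F\le2K$ [11]. ∎

## 5 Counterexamples

We now show that theorem 1 needs weights, and that it fails for both of Spearman's distances. The constructions use a standard expansion property of random graphs (see [12]), which we prove in the appendix.

**Lemma 2.** *Let $\Delta,h\ge2$ be integers and let $N$ be a multiple of $h$. There are partitions $\Pi_1,\dots,\Pi_\Delta$ of $[N]$ into blocks of size $h$ with the following property. Every $X\subseteq[N]$ with $|X|\le N/(100\Delta^2h^2)$ can be ordered so that each element of $X$ shares a block with an earlier element in at most $4$ of the partitions.*

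Let $D$ be $K$ or $S$. As in [1], ties are broken uniformly at random.

**Definition 3.** *A weighted witness set $w$ loses a factor $\alpha$ on a user $u$ if, with probability at least $1/2$, minimizing $D_w(u,\cdot)$ returns a member whose distance $D$ to $u$ is positive and at least $\alpha$ times the optimum.*

A *test* is a triple of rankings $(u,\sigma,\tau)$ with $\tau\neq u$ and $D(u,\tau)\ge\alpha D(u,\sigma)$. We say that $w$ *passes* it if $D_w(u,\tau)>D_w(u,\sigma)$.

Tests can be assembled into a committee. Take $Q$ tests on $n_0$ products, with $Q$ and $\alpha$ fixed, $n_0$ large, and $D(u,\sigma)=O(n_0)$. Append $n_0$ new products at the bottom of all the rankings. In test number $t$, list them in a fixed order shifted cyclically by $t\lfloor n_0/Q\rfloor$ places.

Distances within a test, weighted or not, are unchanged. Rankings from different tests are at distance at least $\lfloor n_0/Q\rfloor^2$, since $S\ge F\ge K$. Let the committee consist of the $2Q$ rankings $\sigma,\tau$. For the user $u$ of a test, every member other than its own $\sigma$ is then at least $\alpha$ times as far as $\sigma$. If $w$ does not pass the test, one of those other members is a minimizer, so $w$ loses a factor $\alpha$ on $u$.

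**Proposition 3 (weights are necessary).** *For every $h\ge4$ and infinitely many $n$, there is a committee of $\theta=8h+2$ rankings such that every $w\in\{0,1\}^{\mathcal P}$ of size at most $n/(6400h^4)$ loses a factor $(h-1)/2$ for $K$ on some user.*

*Proof.* Apply lemma 2 with $\Delta=4h$, and take as products $[N]$ and one more product $z$. Let $u_i$ place $z$ first and list the blocks of $\Pi_i$ as intervals. Obtain $\sigma_i$ from $u_i$ by moving $z$ to the end, and $\tau_i$ by reversing each block. Then $K(u_i,\sigma_i)=N$ and $K(u_i,\tau_i)=N(h-1)/2$. We assemble these $\Delta$ tests and the test $(u_1,u_1,\sigma_1)$, so that $n=2(N+1)\le4N$.

Passing the last test requires $z\in W$. Then $K_w(u_i,\sigma_i)=|X|$ for all $i$, where $X=W\cap[N]$. In the order of lemma 2, charge each pair lying in a common block to its later element. This gives $\sum_iK_w(u_i,\tau_i)\le4(h-1)|X|\le\Delta|X|$, so some test is not passed. ∎

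**Theorem 2 (Spearman's distance).** *For every even $h\ge22$ and infinitely many $n$, there are a committee of $\theta\le22h^6$ rankings and a list of $\theta/2$ users such that every weighted witness set of size at most $n/(200h^8)$ loses a factor*
$$\frac{h^2}{480}=\Omega(\theta^{1/3})$$
*for $S$ on one of these users.*

*Proof.* Reversing an interval $J$ of a ranking has weighted Spearman cost

$$\rho(J)=\frac13\Big(w(J)^3-\sum_{a\in J}w_a^3\Big).$$

To see this, view its products as consecutive segments of lengths $w_a$ and midpoints $c_a$, filling a segment of center $c$. Product $a$ moves by $2|c_a-c|$. Integrating $(x-c)^2$ gives $w(J)^3/12=\sum_a\big(w_a(c_a-c)^2+w_a^3/12\big)$, and the formula follows.

The cost does not depend on the order inside $J$, and the costs of disjoint intervals add. An adjacent swap costs $w_aw_b(w_a+w_b)$. The sum of this quantity over all pairs in $J$ is

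$$\pi(J)=\sum_{a\in J}w_a^2\,(w(J)-w_a).$$

Put $g=\Delta=h^2$, $L=h^3$ and $\lambda=10h(L-1)$. Let $N$ be a large multiple of $480\lambda h$. Take $N$ disjoint *groups* of $g$ products, so that $n_0=Ng$. Apply lemma 2 to the set of groups. Each block is then a set $B$ of $L$ products. Let $\Gamma=\sum_G\rho(G)$, summed over all groups.

**Tests of the first kind.** Fix $i$. Split the blocks of $\Pi_i$ into $\lambda$ equal batches. Split the pairs inside each block into $L-1$ perfect matchings, which is possible because $L$ is even.

For $t\in[\lambda]$, let $u$ list the blocks as intervals, with the pairs of matching number $t\bmod(L-1)$ adjacent. Let $\sigma$ swap these pairs in all blocks, and let $\tau$ reverse the blocks of batch $t$. Then

$$S(u,\sigma)=n_0,\qquad S(u,\tau)=\frac{n_0(L^2-1)}{3\lambda}\ge\frac{h^2}{30}n_0 .$$

Each matching is used $10h$ times. If $w$ passes these $\lambda$ tests, summing them gives

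$$\sum_{B\in\Pi_i}\rho(B)>10h\sum_{B\in\Pi_i}\pi(B).\tag{8}$$

**Tests of the second kind.** Fix $i$ and split the blocks of $\Pi_i$ into $480$ equal batches. Let $u$ list both the blocks and the groups as intervals. Let $\sigma$ reverse every group, and let $\tau$ reverse the blocks of one batch. The ratio of the two distances is

$$\frac{L^2-1}{480(g^2-1)}\ge\frac{h^2}{480}.$$

If $w$ passes these $480$ tests, then

$$\sum_{B\in\Pi_i}\rho(B)>480\,\Gamma.\tag{9}$$

In all there are $Q=\Delta(\lambda+480)\le11h^6$ tests, which we assemble on $n=2n_0$ products. If $w$ passes all of them, averaging (8) and (9) and summing over $i$ gives

$$\sum_i\sum_{B\in\Pi_i}\rho(B)>5h\sum_i\sum_{B\in\Pi_i}\pi(B)+240\Delta\Gamma.\tag{10}$$

We show that no small witness set satisfies (10).

**One block.** For a group $G$, let $x_G$ be its largest weight and $y_G=w(G)-x_G$. Then

$$3\rho(G)\ge w(G)^3-x_G^2\,w(G)\ge y_G^3.\tag{11}$$

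For a block $B$, let $x$ be its largest weight, $Z=w(B)-x$ and $Y_B=\sum_{G\subseteq B}y_G$. We have $\pi(B)\ge Z\sum_{a\in B}w_a^2$, and in particular $x^2Z\le\pi(B)$.

The number $U=Z-Y_B$ is a sum of $h-1$ group maxima. By the Cauchy–Schwarz inequality,

$$U^3\le ZU^2\le Zh\sum_{a\in B}w_a^2\le h\,\pi(B).$$

Using $2xZ^2\le x^2Z+Z^3$ and $Z^3\le4U^3+4Y_B^3$, we get

$$\rho(B)\le x^2Z+xZ^2+\tfrac13Z^3\le\tfrac32x^2Z+\tfrac56Z^3\le5h\,\pi(B)+4Y_B^3.\tag{12}$$

**All blocks.** At most $n/(200h^8)=N/(100\Delta^2h^2)$ groups meet $W$. Order them as in lemma 2. If $G_0$ is the first of them in a block $B$, then convexity gives

$$Y_B^3\le4y_{G_0}^3+4h^2\sum_{G\subseteq B,\ G\ne G_0}y_G^3 .$$

A group meeting $W$ is first in at most $\Delta$ blocks, and fails to be first in at most $4$. The other groups have $y_G=0$. With (11),

$$\sum_i\sum_{B\in\Pi_i}Y_B^3\le(4\Delta+16h^2)\sum_Gy_G^3\le60\Delta\Gamma .$$

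Summing (12) over all blocks now contradicts (10). ∎

Both parts of theorem 1 thus fail for $S$. A test that is not passed shows that the distances among the $3Q$ rankings are distorted by a factor at least $h^2/480$, even after rescaling. If $w$ is random, then some fixed user is mismatched with probability at least $1/\theta$. For $h=32$ the expected ratio for this user is at least $1+1/\theta$, an absolute constant greater than $1$.

For the footrule, corollary 1 gives a constant factor. Arbitrary precision is again impossible.

**Proposition 4 (footrule).** *For infinitely many $n$ there are at most $256$ rankings such that any $w$ with $|F_w-F|\le F/20$ on all their pairs has size greater than $n/204800$.*

*Proof.* Let $\varepsilon=1/20$. Take $N=n/2$ groups of two products, and apply lemma 2 to the groups with $h=2$ and $\Delta=16$. In each block of $\Pi_i$, name the two groups $\{a,a'\}$ and $\{b,b'\}$.

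Consider eight lists of names: the six pairs, and the triples $(a',a,b)$ and $(a,b,b')$. For each $i$ and each list, take a ranking in which the listed products of every block are consecutive and in the listed order. Take also the ranking obtained by reversing all these intervals.

Sums below run over the $N/2$ blocks of one partition. For a pair of names $x,y$ we have $F=N$ and $F_w=2\sum w_xw_y$. Thus $\sum w_xw_y\ge(1-\varepsilon)N/2$. For a triple $(y,x,z)$ we have $F=2N$ and

$$F_w=\sum\big(w_xw_y+w_xw_z+2w_yw_z+w_x|w_y-w_z|\big).$$

It follows that $\sum w_x|w_y-w_z|\le4\varepsilon N$. Hence every partition satisfies

$$\sum|w_aw_{a'}-w_bw_{b'}|\le\sum\big(w_a|w_{a'}-w_b|+w_b|w_a-w_{b'}|\big)\le8\varepsilon N=0.4N.\tag{13}$$

Let $\mu=\sum(w_aw_{a'}+w_bw_{b'})$. It is the same for all partitions, and $\mu\ge0.95N$.

Suppose that $|W|\le n/204800$, and order the groups meeting $W$ by lemma 2. Charge each nonzero term $\min(w_aw_{a'},w_bw_{b'})$ to the later group of its block. The total over all $16$ partitions is at most $4\mu$, so for some partition it is at most $\mu/4$. For that partition, the left side of (13) is at least $\mu-2\cdot\mu/4\ge0.475N$, a contradiction. ∎

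## 6 Conclusion

At fixed precision, preserving the Kendall distances among $\theta$ rankings takes $O(\theta)$ weighted products, the same order as the bound of [1] for telling them apart. The same products match an arbitrary user with a nearly closest member, without any assumption on classes of users. Neither the footrule nor Spearman's distance can be preserved to arbitrary precision in this way.

The results of section 5 concern distances computed on a weighted witness set, and do not exclude other ways of using the user's answer. We have not determined the best exponent in theorem 2, the best constant for the footrule, or the best dependence on $k$ in proposition 1.

## 7 Appendix

*Proof (of lemma 1).* Put $\hat Y=G^{-1/2}YG^{-1/2}$ and $\hat B=\mathbb E\hat Y$. Both lie between $0$ and $\eta I$. We have $G'=G^{1/2}(I+H)G^{1/2}$, where

$$H=2\eta\hat B\pm(\hat Y-\hat B)\succeq-\eta I.$$

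So $G'$ is positive definite. Moreover $\mathbb EH=2\eta\hat B$, and

$$\mathbb EH^2=4\eta^2\hat B^2+\mathbb E\hat Y^2-\hat B^2\preceq\mathbb E\hat Y^2\preceq\eta\hat B .$$

For $x\ge-1/2$ we have $(1+x)^{-1}\le1-x+2x^2$. Therefore $\mathbb E(I+H)^{-1}\preceq I-2\eta\hat B+2\eta\hat B=I$. Conjugating by $G^{-1/2}$ and taking traces gives the result. ∎

*Proof (of lemma 2).* Choose the partitions independently, each by a uniform bijection from $[N]$ to $N$ slots arranged in blocks of $h$. Fix a set $X$ of size $s\le N/(100\Delta^2h^2)$. Reveal the slots of its elements one at a time, partition after partition. Each of these $\Delta s$ steps lands in an already occupied block with conditional probability at most $sh/(N-s)\le2sh/N$.

The probability that this happens at least $2s$ times for some $X$ of size $s$ is at most

$$\binom Ns\binom{\Delta s}{2s}\Big(\frac{2sh}N\Big)^{2s}\le\Big(\frac{\mathrm e^3\Delta^2h^2s}N\Big)^s\le4^{-s}.$$

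The sum over $s\ge1$ is less than $1$. We may therefore fix partitions for which every set $X$ of the allowed size meets at least $(\Delta-2)|X|$ blocks, counted over all partitions.

Suppose that such a nonempty $X$ meets $b$ blocks, $b_1$ of them in exactly one element. Then $b_1+2(b-b_1)\le\Delta|X|$, so $b_1\ge(\Delta-4)|X|$. Hence some element shares a block with another element of $X$ in at most $4$ partitions. Place it last, and order the rest of $X$ by induction. ∎
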